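# Saturation Makes Training Difficult

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider networks with one hidden layer of any width which classify with a fixed accuracy and have restricted output weights. Nothing is assumed about the size of the first-layer weights or the distribution of the data. For the leaky ReLU, and for every continuous activation with comparable power growth at both ends, such networks can be learned in time $n^{O(\sqrt{\log n})}$ in input dimension $n$. The time is polynomial if the growth is symmetric. For every other regular activation, including the sigmoid and the ReLU, time $n^{(\log n)^{1-\nu}}$ is insufficient for each $\nu>0$, unless noisy parities can be recognized in subexponential time.

## 1. Introduction

The activation function of a network is usually chosen by experiment. For sigmoidal classifiers, generalization is controlled by the input dimension, the accuracy, and the output weights, whatever the width and the first-layer weights may be [2]. Much less is known about the cost of training under the same conditions. DasGupta, Siegelmann, and Sontag have asked which properties of the activation make training hard [9].

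Blum and Rivest have proved that loading three threshold nodes is NP-complete [5]. Hammer has obtained NP-hardness for the sigmoid with fixed accuracy and restricted output weights [15]. She left open what happens under these conditions for other activations, in particular for piecewise linear ones and for those of Sontag [18]. Hardness results which allow any form of classifier are known if the ratio of accuracy to weight bound tends to zero [8, 17] or if the labels are noisy [7]. On the positive side, Zhang, Lee, and Jordan [20] and Goel et al. [14] learn wide networks under arbitrary distributions. They bound the norms of the inputs and of the first-layer weights, and their running times are at least exponential in these bounds. In the algorithm of Klivans, O'Donnell, and Servedio the exponent grows with the width and with the length of the weights [16]. Alman, Patel, and Servedio need no weight bound for a constant number of threshold nodes, at the price of time $2^{\sqrt n\,\mathrm{polylog}\,n}$ [1].

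We will keep Hammer's two conditions, admit any number of hidden nodes, and classify the activations. The decisive property is saturation. Without it, training takes time $n^{O(\sqrt{\log n})}$; we know of no earlier subexponential bound for leaky ReLU networks in this setting. With it, training is strictly harder under an assumption on noisy parities. The algorithm combines a rescaling of the data in the manner of Forster [12, 11, 10] with boosting [13]. Its new ingredient is a comparison of the even and the odd part of the network through consecutive moments. The lower bound adapts an idea of Daniely [7].

## 2. The training problem

An **activation** is a non-constant function $\sigma:\mathbb R\to\mathbb R$ which is bounded on bounded sets. A **network** with $k$ hidden nodes computes
$$f(\mathbf x)=\gamma+\sum_{i=1}^k\alpha_iN_i(\mathbf x),\qquad N_i(\mathbf x)=\sigma(u_i(\mathbf x)),$$
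where the $u_i$ are arbitrary real affine functions on $\mathbb R^n$, $n\ge2$. The **leaky ReLU** is $\sigma(t)=\max\{t,\lambda t\}$ with a fixed $0<\lambda<1$.

A set of patterns $(\mathbf x,y)\in\mathbb Q^n\times\{-1,1\}$ is **loadable with accuracy $\epsilon$ and weight restriction $B$** if some network, of any width, satisfies $|\gamma|+\sum|\alpha_i|\le B$ and
$$y\,f(\mathbf x)\ \ge\ \epsilon\cdot\max\{1,|N_1(\mathbf x)|,\dots,|N_k(\mathbf x)|\}\quad\text{for all patterns.}$$
For the sigmoid the maximum is $1$, and for $k=2$ these are the conditions of [15] up to constants. In general, the inequality says that the classification survives every change of the output weights and bias by less than $\epsilon$ in the $1$-norm. Without the maximum, a homogeneous activation could reach any accuracy by scaling the first layer.

A **training algorithm with cost $T(n)\ge n$** receives $m$ loadable patterns whose entries have bit length at most $L$. In time $(T(n)\,mL)^{O(1)}$ it returns a Boolean circuit of size $(T(n)\,L\log 2m)^{O(1)}$ which classifies all of them correctly. The constants may depend on $\sigma,\epsilon,B$. The size bound excludes a mere table of the patterns. By Occam's razor [6], such an algorithm is a PAC learner for every distribution on $L$-bit patterns with loadable support.

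The **noisy parity problem** in dimension $D$ is to distinguish two sources of independent samples $(\mathbf b,b')\in\{0,1\}^D\times\{0,1\}$ with constant advantage. The first is uniform. In the second, $\mathbf b$ is uniform and $b'=\mathbf s^t\mathbf b+e \bmod 2$, where $\mathbf s\in\{0,1\}^D$ is fixed and unknown, and $e=1$ with probability $1/8$. The best known time is $2^{O(D/\log D)}$ [4]. The assumption we refer to is that time $2^{O(D^\beta)}$ is impossible for $\beta<1$.

We write $|\cdot|$ for the Euclidean norm and $\log$ for the binary logarithm. For a polynomial, $\|\cdot\|$ is the sum of the absolute values of its coefficients. This norm is submultiplicative.

## 3. A geometric view

We look at the graph of $\sigma$ from a large distance. For $R>0$ and $t\in[-1,1]$ put
$$M(R)=\max\{1,\ \sup\nolimits_{|s|\le R}|\sigma(s)|\},\qquad \sigma_R(t)=\sigma(Rt)/M(R).$$
We call $\sigma$ **regular** if $\sigma_R$ has a pointwise limit $h$ for $R\to\infty$. This holds for every activation definable in an o-minimal expansion of the real field, since bounded definable functions have limits. In particular, it holds for activations built from arithmetic, $\exp$, $\ln$, $\arctan$, $\mathrm{erf}$, and finitely many case distinctions [19].

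We call $\sigma$ **leaky** if it is continuous and $\sigma_R$ converges uniformly to a function $h$ with $h(\pm t)=c_\pm t^\kappa$ for $t\ge0$, where $\kappa>0$ and $c_+,c_-\ne0$.

We call $\sigma$ **saturating with constant $c>0$** if for every $K\ge1$ there are $t,\Delta\in\mathbb R$ and $M\ge1$ such that
$$|\sigma(t+\Delta)-\sigma(t)|\ge cM\qquad\text{and}\qquad|\sigma(t+s\Delta)|\le M\ \text{ for }0\le s\le K .$$

**Case 1:** $\sigma$ is leaky and $|c_+|=|c_-|$. Examples are $|t|$, $\sqrt{1+t^2}$, $t+\tanh t$, and $t+\sin t$.

**Case 2:** $\sigma$ is leaky and $|c_+|\ne|c_-|$. This includes the leaky ReLU and its smoothed versions.

**Case 3:** $\sigma$ is saturating. This includes every activation, regular or not, which is bounded on a half-line: take two points with different values and let $\Delta$ point towards that half-line. Examples are the sigmoid, $\tanh$, ReLU, GELU, softplus, the Gaussian, and Sontag's functions.

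*Every regular activation belongs to one of these cases.*

Assume that $\sigma$ is regular and not saturating. Given $c>0$, take a $K$ for which the definition fails. Let $s<s'$ in $[-1,1]$ with $s'-s\le1/K$. Choose $(t,\Delta)=R(s,s'-s)$ if $s\le0$ and $(t,\Delta)=R(s',s-s')$ otherwise. The segment from $t$ to $t+K\Delta$ lies in $[-R,R]$, so $|\sigma_R(s)-\sigma_R(s')|<c$. Hence the $\sigma_R$ are equicontinuous. It follows that $\sigma$ and $h$ are continuous and that the convergence is uniform.

For fixed $t,t'$, equicontinuity gives $(\sigma(t)-\sigma(t'))/M(R)\to0$. Since $\sigma$ is not constant, $M(R)\to\infty$ and $h(0)=0$. Thus, for $0<s\le1$,
$$M(sR)/M(R)\to\omega(s):=\max\nolimits_{|t|\le s}|h(t)|,\qquad h(st)=\omega(s)h(t).$$
The function $\omega$ is continuous and multiplicative with $\omega(0)=0$ and $\omega(1)=1$. Therefore $\omega(s)=s^\kappa$ with $\kappa>0$, and $h(\pm t)=c_\pm t^\kappa$.

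Suppose $c_-=0$, so that $|c_+|=1$. For given $K$ and large $R$, the choice $t=-\Delta=R/K$ and $M=2K^{-\kappa}M(R)$ shows saturation with constant $1/3$, a contradiction. The same applies to $c_+=0$. So $\sigma$ is leaky.

Next we describe the patterns in Cases 1 and 2. Put $\mathbf z=(z_0,\dots,z_n)=(1,\mathbf x)$. A pattern set has **spherical degree** at most $d\in\mathbb N$ if there are

- a positive semidefinite quadratic form $\rho^2$ and linear forms $\mathbf v=(v_1,\dots,v_l)$ in $\mathbf z$,
- a polynomial $F$ with $\deg F\le d$, $\|F\|\le2^d$, and $|F|\le1$ on $[-1,1]^l$,

such that every pattern satisfies
$$(*)\qquad \rho(\mathbf z)>0,\qquad|v_i(\mathbf z)|\le\rho(\mathbf z)\ \text{ for all }i,\qquad y\,F\big(\mathbf v(\mathbf z)/\rho(\mathbf z)\big)\ge1/d .$$
The number $l$ is not restricted, and $(*)$ persists if $\mathbf z$ is replaced by a positive multiple.

*For leaky $\sigma$, the spherical degree of a loadable set is bounded in terms of $\sigma$ and $\epsilon/B$. In Case 1, $F$ can be chosen even or odd.*

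After a division we have $B=1$. The function $M$ is unbounded, since otherwise $h(1)=h(1/2)$. Uniform convergence then gives $M(sR)/M(R)\to s^\kappa$ for all $s>0$. For a pattern let
$$R=\max\{1,|u_1|,\dots,|u_k|\},\qquad \rho_0^2=1+\sum|\alpha_i|u_i^2\le2R^2 .$$
Because $c_\pm\ne0$, the maximum in the accuracy condition is at least a constant multiple of $M(R)$. Hence $yf\ge\epsilon_1M(R)$ with a constant $\epsilon_1>0$.

Choose $s\in\,]0,1[$ and $R_1$ such that $M(sR)\le\epsilon_1M(R)/2$ for $R\ge R_1$. The nodes with $|u_i|>sR$ have total absolute output weight at most $\rho_0^2/(sR)^2$. Consequently
$$\epsilon_1M(R)\le|f|\le M(sR)+M(R)\,\rho_0^2/(sR)^2 .$$
This gives $\rho_0^2\ge\epsilon_1s^2R^2/2$ if $R\ge R_1$. Otherwise $R\le R_1\rho_0$. So $R\le K\rho_0$ with a constant $K$.

Regard the $u_i$ as linear forms in $\mathbf z$, and set
$$\rho^2=K^2\Big(z_0^2+\sum|\alpha_i|u_i^2\Big),\qquad\mathbf v=(z_0,u_1,\dots,u_k).$$
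On the patterns $R\le\rho\le2KR$. Since $M(2KR)/M(R)$ is bounded for $R\ge1$, we have $yf/M(\rho)\ge2\theta$ with a constant $\theta>0$.

Define $G(s,t)=\sigma_{1/s}(t)$ and $G_0(s)=1/M(1/s)$ for $0<s\le1$, and let $G(0,t)=h(t)$ and $G_0(0)=0$. These functions are continuous and bounded by $1$ in absolute value, and
$$f/M(\rho)=\gamma\,G_0(1/\rho)+\sum\alpha_i\,G(1/\rho,\,u_i/\rho).$$
Extend them continuously to $-1\le s<0$. In Case 2 use their values at $s=0$. In Case 1, where $h(-t)=\pm h(t)$, use $G(-s,-t)=\pm G(s,t)$ and $G_0(-s)=\pm G_0(s)$.

By the theorem of Weierstrass there are polynomials $\tilde G,\tilde G_0$ within $\theta$ of $G,G_0$ and bounded by $1$ on their domains. In Case 1 we symmetrize them, so that they keep the parity. Then
$$F(s,t_1,\dots,t_k)=\gamma\tilde G_0(s)+\sum\alpha_i\tilde G(s,t_i)$$
satisfies $yF(\mathbf v/\rho)\ge\theta$ on the patterns and $|F|\le1$ on the cube. Its degree and norm are bounded by those of $\tilde G$ and $\tilde G_0$, which do not depend on the network. This proves the claim.

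In Case 2, polynomials of bounded degree in $\mathbf x$ do not suffice in general, even for the 3-node architecture. Take $f=\sigma(x_1)+\sigma(x_2)$ with the leaky ReLU. Outside the unit square it has a fixed accuracy on narrow open cones of equal angle around the four directions $(\pm1,\pm1)$. It is negative only on the cone around $(-1,-1)$.

If polynomials of bounded degree separated all finite sets of rational points in these regions, a limit of normalized ones would be nonzero and would weakly separate the regions. Its leading form would vanish on the cone around $(1,1)$ if it is even, and on the cone around $(1,-1)$ if it is odd. Both are impossible.

## 4. Main theorem

**Theorem 1** *Fix an activation $\sigma$, an accuracy $\epsilon>0$, and a weight restriction $B>0$.*

*(a) In Case 1 there is a deterministic training algorithm with cost $n$, i.e. with polynomial running time.*

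*(b) In Case 2 there is a deterministic training algorithm with cost $2^{(\log n)^{3/2}}$, i.e. with running time $n^{O(\sqrt{\log n})}(mL)^{O(1)}$.*

*(c) In Case 3 let $c$ be the constant of saturation and $\epsilon/B\le c/16$. Suppose that there is a training algorithm with cost $2^{(\log n)^a}$, $1\le a<2$, possibly randomized with success probability $2/3$. Then the noisy parity problem can be solved in time $2^{O(D^\beta)}$ for every $\beta>a/2$. This holds even if the algorithm works only for binary inputs and networks with $O(\log^2n)$ hidden nodes.*

**Proof:** For (a), choose $e\in\{d,d+1\}$ with the parity of $F$. Only even powers of $\rho$ occur in $\rho^eF(\mathbf v/\rho)$. This is therefore a polynomial in $\mathbf x$ of degree at most $d+1$ with sign $y$ on each pattern. So the linear inequalities $yP(\mathbf x)\ge1$ for the coefficients of a polynomial $P$ of this degree are solvable. Linear programming finds a basic solution, whose length is polynomial in $n$ and $L$ and independent of $m$.

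We prove (b) for all pattern sets of spherical degree at most $d$. Put $q=n+1$. After clearing denominators, each $\mathbf z$ is a nonzero integer vector with $|\mathbf z|\le2^\ell$ for an integer $\ell=O(nL)$. Let $p$ be a rational probability distribution on the patterns. We first find a function correlated with $y$ under $p$, and then combine such functions.

**Rescaling:** Let $\delta=1/(48q^2)$. We compute a subspace $V\subset\mathbb R^q$ with $p(\mathbf z\in V)\ge1/2$ and a rational linear isomorphism $A:V\to\mathbb R^r$ such that $\xi=A\mathbf z/|A\mathbf z|$ satisfies
$$(**)\qquad \mathrm E\,(\mathbf a^t\xi)^2\ge\delta|\mathbf a|^2\quad\text{for all }\mathbf a\in\mathbb R^r .$$
Here and below, $\mathrm E$ refers to $p$ conditioned on $\mathbf z\in V$. This is a weak form of the Forster decomposition [10]. We give a proof because we need a description of $V$ and $A$ whose length is independent of $m$ and $p$.

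The computation runs in phases and starts with $V=\mathbb R^q$. A phase begins with $A=\pi$, a projection onto $r=\dim V$ coordinates which is injective on $V$. Symmetric Gaussian elimination on the rational matrix $\mathrm E\,\xi\xi^t-\delta I$ either confirms $(**)$, in which case we stop, or gives a violating vector. Changing its direction by at most $\sqrt\delta$, we obtain $\mathbf a\ne0$ with integer entries of $O(\log q)$ bits and $\mathrm E(\mathbf a^t\xi)^2\le4\delta|\mathbf a|^2$.

Replace $A$ by $(I+\mathbf a\mathbf a^t/|\mathbf a|^2)A$. This step doubles volumes, shortens no vector, and increases $\mathrm E\ln|A\mathbf z|$ by
$$\tfrac12\,\mathrm E\ln\big(1+3(\mathbf a^t\xi)^2/|\mathbf a|^2\big)\le6\delta .$$

Suppose that a phase reaches $2q(\ell+1)$ steps. The nonnegative variable $\ln(|A\mathbf z|/|\pi\mathbf z|)$ then has mean at most $(\ell+1)/(4q)$. By Markov's inequality, $|A\mathbf z|\le2^{2\ell+1}$ with conditional probability at least $1-1/(2q)$.

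If $r$ of these vectors $\mathbf z$ were linearly independent, their images under $\pi$ would have a nonzero integer determinant. Hadamard's inequality for their images under $A$ would give $2^{2q(\ell+1)}\le2^{(2\ell+1)r}$, which is false. So they span a proper subspace, which is the $V$ of the next phase.

There are at most $q$ phases, and the final $V$ has probability at least $(1-1/(2q))^q\ge1/2$. The time is polynomial, and $V$ and $A$ have descriptions of length $(q\ell)^{O(1)}$.

For $\mathbf z\in V$ we now use the rational vector $\zeta=A\mathbf z/\max_i|(A\mathbf z)_i|\in[-1,1]^r$. It satisfies $(**)$ in place of $\xi$, because $|\zeta|\ge1$. By means of $A^{-1}$ we regard $\rho^2$ and the $v_i$ as forms in $\zeta$, and $(*)$ remains valid.

Write $\rho^2=\sum_i(\mathbf a_i^t\zeta)^2$, and scale $\rho$ and $\mathbf v$ by a common factor so that $\sum|\mathbf a_i|^2=1$. Then
$$(i)\qquad \mathrm E\rho^2\ge\delta,\qquad\rho\le\sqrt q,\qquad\|\rho^2\|\le q,\qquad\|v_i\|\le7q^2 .$$
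The last bound follows from $\delta\|v_i\|^2/q\le\mathrm E\,v_i^2\le\mathrm E\rho^2\le q$.

**Even and odd part:** Let $j\ge5$ be the least integer with $2^{j^2}>q/\delta$, and let $\eta=2^{-j}$. Thus $j=O(\sqrt{\log q})$. For odd $J$ let
$$\Phi(t)=\sum_{i=0}^J\mathrm{sign}(2i-J)\binom Ji\Big(\frac{1+t}2\Big)^i\Big(\frac{1-t}2\Big)^{J-i}.$$
This is the expected majority of $J$ independent signs with mean $t$. Hence $|\Phi|\le1$ on $[-1,1]$. By Hoeffding's inequality, some $J=O(d^2j)$ gives $|\Phi(t)-\mathrm{sign}\,t|\le\eta$ for $1/d\le|t|\le1$.

Split $\Phi\circ F=\varphi+\psi$ into an even polynomial $\varphi$ and an odd polynomial $\psi$. Both are bounded by $1$ on the cube, have degree at most $dJ$, and have norm at most $2^{(d+1)J}$. Define
$$P=\varphi\,(1+\varphi^2-\psi^2),\qquad Q=\psi\,(1+\psi^2-\varphi^2).$$
Then $P$ is even and $Q$ is odd. Their degrees are at most $e_0=3dJ$ and their norms are $2^{O(d^3j)}$.

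From now on these polynomials are evaluated at $\mathbf v/\rho$. On a pattern, $y=\varphi+\psi+\vartheta$ with $|\vartheta|\le\eta$. Squaring $y-\varphi=\psi+\vartheta$ yields $1+\varphi^2-\psi^2=2y\varphi+2\psi\vartheta+\vartheta^2$. We multiply by $y\varphi$, and argue in the same way with $\varphi$ and $\psi$ exchanged. Together with $2(\varphi^2+\psi^2)\ge(1-\eta)^2$ this gives
$$(ii)\qquad yP\ge2\varphi^2-3\eta,\qquad yQ\ge2\psi^2-3\eta,\qquad\varphi^2+\psi^2\ge\tfrac12-\eta .$$
So neither $P$ nor $Q$ is ever far wrong, and on each pattern one of them is clearly right.

**Moments:** For $e\ge e_0$ put $H_e=\rho^eP$ if $e$ is even and $H_e=\rho^eQ$ if $e$ is odd. Only even nonnegative powers of $\rho$ remain, so $H_e$ is a polynomial of degree $e$ in $\zeta$. By $(i)$,
$$\|H_e\|\le2^{O(d^3j)}(7q^2)^e.$$

Let $\mu_e=\mathrm E\rho^e$ and $\tau_e=\mu_{e+1}/\mu_e$. By the Cauchy–Schwarz inequality $\tau_e$ is nondecreasing. Since $\tau_0=\mu_1\ge\mu_2/\sqrt q$, we get from $(i)$
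$$(iii)\qquad\delta/\sqrt q\le\tau_e\le\sqrt q\quad\text{for all }e\ge0 .$$

Assume that $\mathrm E[yH_e]\le\eta\mu_e$ for all $e$ with $e_0\le e\le e_0+j+1$. In this range $(ii)$ gives
$$\mathrm E[\varphi^2\rho^e]\le2\eta\mu_e\ \text{ for even }e,\qquad\mathrm E[\psi^2\rho^e]\le2\eta\mu_e\ \text{ for odd }e .$$
Let $e_0<e\le e_0+j$ be even. Then $\mathrm E[\psi^2\rho^e]\ge(\frac12-3\eta)\mu_e\ge0.4\,\mu_e$. The Cauchy–Schwarz inequality shows
$$0.16\,\mu_e^2\ \le\ \mathrm E[\psi^2\rho^{e-1}]\cdot\mathrm E[\psi^2\rho^{e+1}]\ \le\ 4\eta^2\mu_{e-1}\mu_{e+1}.$$
For odd $e$ the same holds with $\varphi$ in place of $\psi$. As $\eta\le1/32$, we get $\tau_e/\tau_{e-1}\ge0.04/\eta^2\ge2^j$ for $j$ consecutive values of $e$. Hence $\tau_{e_0+j}/\tau_{e_0}\ge2^{j^2}>q/\delta$, in contradiction to $(iii)$.

So $\mathrm E[yH_e]>\eta\mu_e\ge\eta(\delta/\sqrt q)^e$ for some $e\le e_0+j+1=O(d^3j)$. Dividing by $\|H_e\|$, we see that some monomial in $\zeta$ of degree $e$, taken with a suitable sign, has correlation at least $q^{-O(d^3j)}$ with $y$.

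Let $w(\mathbf x)$ be this signed monomial if $\mathbf z\in V$, and $0$ otherwise. Then $|w|\le1$. Its correlation with $y$ under $p$ is at least a rational number $g=q^{-O(d^3j)}\le1$ which does not depend on $p$. The algorithm finds such a $w$ by trying all $q^{O(d^3j)}$ candidates. It needs no knowledge of $\rho$, $\mathbf v$, or $F$.

**Boosting:** Give each pattern the weight $1$. In round $t=1,\dots,S$, let $p$ be proportional to the weights, compute $w_t$ as above, and multiply the weight of $(\mathbf x,y)$ by $1-g\,y\,w_t(\mathbf x)/2$.

The final total weight is at most $m(1-g^2/2)^S$. Since $\ln(1-s)\ge-s-s^2$ for $|s|\le1/2$, every pattern satisfies
$$-\frac g2\,y\sum_tw_t(\mathbf x)-\frac{Sg^2}4\ \le\ \ln m-\frac{Sg^2}2 .$$
For $S>4g^{-2}\ln m$ the sign of $\sum_tw_t$ is therefore correct on all patterns.

All numbers are rational, and the length of a weight grows by $(qLd)^{O(1)}$ bits per round. The running time is thus $n^{O(d^3\sqrt{\log n})}(mL)^{O(1)}$. The classifier can be evaluated by a circuit of size $n^{O(d^3\sqrt{\log n})}(L\log2m)^{O(1)}$. This proves (b).

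**Reduction:** For (c) we may assume $\beta<1$ and $D$ large. As in [7], we use that a parity of $D$ bits agrees with a polynomial of degree $O(\sqrt D)$ on most inputs. Fix an integer $C\ge1$ with $2\exp(-2C^2)\le c/48$.

One pattern is produced as follows.

- Draw a uniform bit $y'$ and let $y=2y'-1$.
- Take $D$ fresh samples $(\mathbf b_i,b_i')$ and form the blocks $(\mathbf b_i,\,b_i'\oplus y')$.
- Let $\mathbf x$ list, for each block, all products of at most $4C\sqrt D+4$ of its bits.

Then $\log n$ lies between $\sqrt D$ and $O(\sqrt D\log D)$. We produce $m=2^{\lceil D^\beta\rceil}$ patterns and run the training algorithm up to its time bound. We accept if it returns a consistent circuit within its size bound. Since $\beta>a/2$, the cost is $m^{o(1)}$, and the test takes time $2^{O(D^\beta)}$.

For the uniform source the labels are independent of the inputs. There are only $2^{o(m)}$ circuits of the admitted size $m^{o(1)}$. So the test accepts with probability $o(1)$.

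For the parity source we show that the patterns are loadable with probability $1-o(1)$. The integer $S_i=(b_i'\oplus y')+\mathbf s^t\mathbf b_i$ is congruent to $y'+e_i$ modulo $2$, where $e_i$ is the noise bit. Let $I$ be the set of integers within distance $C\sqrt D+1$ of the mean of $\mathbf s^t\mathbf b_i$.

By Hoeffding's inequality, $\mathbf s^t\mathbf b_i$ deviates from its mean by more than $C\sqrt D$ with probability at most $c/48$. These events are independent, and so are the $e_i$. Hence, except with probability $m2^{-\Omega(D)}=o(1)$, every pattern has at most $cD/24$ blocks with $S_i\notin I$ and at most $D/4$ blocks with $e_i=1$.

Let $\chi$ be the square of the polynomial which interpolates $S\bmod2$ on $I$. Its degree is at most $4C\sqrt D+4$, so $\chi(S_i)$ is an affine function of $\mathbf x$. Choose $K\ge1$ with $0\le\chi\le K$ on $\{0,\dots,D+1\}$, and take $t,\Delta,M$ from the definition of saturation. Put
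$$N_i=\sigma\big(t+\chi(S_i)\Delta\big),\qquad f=\pm\frac B{2D}\sum_{i=1}^D\Big(N_i-\frac{\sigma(t)+\sigma(t+\Delta)}2\Big),$$
with the sign of $\sigma(t+\Delta)-\sigma(t)$. The constant term is supplied by two nodes with the constant outputs $\sigma(t)$ and $\sigma(t+\Delta)$. This network has $D+2=O(\log^2n)$ hidden nodes and weight restriction $B$, and all hidden outputs lie in $[-M,M]$.

Let $\Gamma=|\sigma(t+\Delta)-\sigma(t)|$, so that $cM\le\Gamma\le2M$. Multiply the $i$-th summand by $\pm y$. If $S_i\in I$, the result is $(-1)^{e_i}\Gamma/2$. Otherwise it falls short of this value by at most $3M$. Therefore
$$yf\ \ge\ \frac B2\Big(\frac\Gamma4-3M\cdot\frac c{24}\Big)\ \ge\ \frac{BcM}{16}\ \ge\ \epsilon M .$$
The patterns are loadable, and the test accepts with probability at least $2/3-o(1)$. □

Already the hardness of noisy parities for a single $\beta>3/4$ separates Case 3 from Case 2. Moreover, part (b) has used nothing but $(*)$, so it extends to more layers.

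**Corollary 2** *Fix $\epsilon$, $B$, and a depth. Consider networks of arbitrary widths with a linear output node, in which the weights and the bias of each node after the first hidden layer have absolute sum at most $B$. There is a training algorithm with cost $2^{(\log n)^{3/2}}$ in both of the following situations.*

*(a) The first hidden layer consists of leaky ReLUs $N_i$ with arbitrary weights, the other hidden nodes are ReLUs or leaky ReLUs, and $yf\ge\epsilon\max\{1,|N_1|,\dots,|N_k|\}$.*

*(b) The first hidden layer reads the normalized vector $\mathbf u/\sqrt{1+|\mathbf u|^2}$, where $\mathbf u$ is an arbitrary affine image of $\mathbf x$. Its weight vectors $\mathbf a_i$ and its biases have norm at most $B$. All hidden nodes use a fixed continuous activation, for example the sigmoid, and $yf\ge\epsilon$.*

**Proof:** In (a) put $u_0=z_0$ and regard each bias as a weight of $u_0$. Then $f$ is positively homogeneous in $\mathbf v=(u_0,\dots,u_k)$. Induction over the layers gives $|f|\le\sum_i\beta_i|u_i|$, where $\beta_i\ge0$ and $\sum\beta_i\le W$ for a constant $W$. With $R=\max_i|u_i|$ and $\rho_0^2=u_0^2+\sum\beta_iu_i^2$, the patterns satisfy
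$$\epsilon\lambda R\le yf\le\sqrt W\rho_0,\qquad\rho_0\le\sqrt{1+W}\,R.$$
So $\rho=\sqrt W\rho_0/(\epsilon\lambda)$ is at least $R$, and $yf/\rho$ is at least a positive constant. By homogeneity, $f/\rho$ is the output of the network on $\mathbf v/\rho$.

In (b) take $\rho^2=z_0^2+|\mathbf u|^2$ and $v_i=\mathbf a_i^t\mathbf u/B$.

In both situations a network on $[-1,1]^l$ maps $\mathbf v/\rho$ to a value with sign $y$ and with absolute value bounded away from zero. Its depth and the absolute weight sums of its nodes are bounded. Replace its activations by close polynomial approximations on a sufficiently large fixed interval. The error, the degree, and the norm of the resulting polynomial are bounded independently of the widths. Division by a constant gives $(*)$. □

## 5. Discussion

Under Hammer's conditions the activation does matter. A saturating node can receive a huge, meaningless input and still give a harmless output, and this is what the reduction exploits. A leaky node passes such an input on, where it spoils the accuracy. Sontag's activations offer no escape from part (c), since they are bounded.

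The difference between the ReLU and the leaky ReLU $\sigma$ is not one of expressive power, because $\max\{t,0\}=(\sigma(t)+\lambda\sigma(-t))/(1-\lambda^2)$. This identity relies on the cancellation of large outputs, so it does not preserve the accuracy. It does show that part (b) covers those ReLU networks whose accuracy is measured against $\max\{1,|u_1|,\dots,|u_k|\}$.

Our algorithms return a classifier of another form, so they do not decide the loading problem for a given architecture. The lower bound is conditional, and it uses a slowly growing width. For some activations this growth is necessary. A continuous activation with the same finite limit at both ends is a uniform limit of rational functions with positive denominators. For fixed width, clearing denominators as in [3] then leads to a linear program of polynomial size. For sigmoidal networks of fixed width, part (c) makes no statement.

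It remains open whether Case 2 admits polynomial time.
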